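# A Short Proof of Asymptotic Normality for Functional L-Optimality Subsampling

Claude

*Autonomous unpublished manuscript*

**Summary.** Functional L-optimality subsampling (FLoS) fits a functional linear model to a small weighted sample chosen with the help of a pilot fit. The main theorem of Liu, You and Cao (2021) states that the resulting estimator is asymptotically normal about the full data estimator. We prove it by expanding the normal equations at the pilot. There the weighted scores all have the same length, so the Berry–Esseen inequality for bounded variables applies directly. We also show that the printed assumptions of the theorem cannot hold together. Our proof does not use this conflict. It rests on one rate condition, which follows from the printed assumptions by direct estimates. A variant covers Brownian predictors, Gaussian errors and a growing number of knots.

*Keywords:* Berry–Esseen inequality, Functional regression, Optimal subsampling, Penalized B-spline

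## 1. Introduction

When a data set is too large for repeated model fitting, a common remedy is to fit the model to a random subsample. Efficient sampling probabilities depend on the unknown fit, so they are computed from a pilot estimate. The final estimator then has three sources of randomness: the data, the pilot and the second draw. Its limit theory must account for all three.

Most of this theory concerns scalar predictors. For least squares, Zhu (2016) sampled in proportion to the gradient norms at a pilot and bounded the error. Ma et al. (2020) derived limiting distributions for sampling estimators. For logistic regression, Wang et al. (2018) obtained optimal probabilities and the normal limit of a two-step estimator. Ai et al. (2021) treated generalized linear models, using sixth moments, a pilot of negligible size and a positive floor under the residuals. Wang et al. (2022) studied general objective functions with bounded weights. Wang and Xi (2026) allowed a large pilot, again with probabilities bounded below.

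For functional predictors, Liu, You and Cao (2021), henceforth LYC, introduced the FLoS method, and Yan et al. (2022) developed a version for quantile regression. Theorem 5 of LYC gives the limiting distribution of the estimator that their algorithm computes for the functional linear model. This is the theorem we prove.

The established argument for such results is that of Wang et al. (2018) and Ai et al. (2021). It proves consistency, expands at the full data estimator and checks a Lindeberg condition. It then removes the pilot from a variance in which full data residuals are divided by pilot residuals. We compare our proof with this argument. The 2021 text of LYC contains no proofs, and we have not examined those of the later journal article (Liu et al., 2023).

In this paper, we expand at the pilot instead, which simplifies the proof in four ways. (1) The leading summands have constant length, so there is no Lindeberg condition to check. (2) No ratio of residuals occurs, and the variance is a product of two Lipschitz functions of the pilot. (3) One exact identity gives both the rate and the limit. (4) Neither spline approximation theory nor a limit theorem for the full data estimator is needed.

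The ingredients are familiar. Recentring at a pilot is used in local case-control sampling (Fithian and Hastie, 2014). Sampling in proportion to gradient norms, which equalizes the weighted gradients, is standard in stochastic optimization (Zhao and Zhang, 2015). Perturbing the normal equations is standard in randomized least squares (Drineas et al., 2011). Our contribution is to combine them into a proof of this theorem.

Section 2 fixes the model and the assumptions. Section 3 states the identity and the main results. Section 4 considers general sampling probabilities, Section 5 gives two examples, and Section 6 discusses the scope of the results. The proofs are in the Appendix, and the main theorem needs only A.1–A.3.

## 2. Preliminary

### 2.1. Functional Linear Model

We use the working model of LYC,
$$
y_i=\int_a^b x_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n.
$$
The curves $x_i$ are independent copies of a process $X$. The errors are i.i.d. and independent of the curves, with mean zero and variance $\sigma^2\in(0,\infty)$. The full data are denoted by $\mathcal F_n$.

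For quantities $Y_1,\dots,Y_n$ we write $\langle Y\rangle=n^{-1}\sum_iY_i$, with $0/0=0$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_m$ is the $\mathcal L^m$ norm of a function.

### 2.2. Estimating $\beta(t)$ from Full Data

Let $N(t)$ be the vector of the $K+p+1$ B-splines of degree $p$ on the knots $a=k_0<\dots<k_{K+1}=b$, normalized to sum to one. Put
$$
z_i=\int_a^b x_i(t)N(t)\,dt,\qquad D_q=\int_a^b N^{(q)}(t)N^{(q)}(t)^T dt,
$$
$$
G=\langle zz^T\rangle,\qquad P=\frac{\lambda}{n}D_q,\qquad H=G+P,\qquad e_i(c)=y_i-z_i^Tc,
$$
where $\lambda\ge0$. LYC write $N_i$, $G_{k,n}$ and $H_{k,n}$ for $z_i$, $G$ and $H$. The full data estimator is $\hat\beta(t)=N(t)^T\hat c$, where $\hat c$ minimizes $\langle e(c)^2\rangle+c^TPc$.

### 2.3. Assumptions

Let $\mu$ be the smallest eigenvalue of $G$, and let $\delta_j=k_{j+1}-k_j$ and $\delta=\max_j\delta_j$. Let $W=\max_i(np_i)^{-1}$, where the $p_i$ are the probabilities used to draw the subsample. The assumptions of LYC, in their numbering, are as follows.

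**Assumption 1.** $\beta$ is Hölder smooth of order $d\ge p+1$.

**Assumption 2.** $E\|X\|_4^4<\infty$ and $E\varepsilon_1^4<\infty$.

**Assumption 3.** $q\le p$ and $\lambda=o(n^{1/2}K^{1/2-2q})$.

**Assumption 4.** $\delta/\min_j\delta_j$ is bounded, $\max_j|\delta_{j+1}-\delta_j|=o(K^{-1})$, and $\mu>c_G/K$ for a constant $c_G>0$.

**Assumption 5.** $K=o(\sqrt n)$ and $K/n^{1/(2d+1)}\to\infty$.

**Assumption 6.** $W=o_p(\sqrt L)$ and $L=o(K^2)$, where $L$ is the subsample size.

**Remark 1.** The same $\lambda$ is used in the full data fit and in the subsample fit. In Section 3 it may depend on the data and on both subsamples, as it does when it is chosen by BIC. Assumption 3 is then read in probability.

## 3. The FLoS Method

### 3.1. Subsample Estimator

Draw indices $I_1,\dots,I_L$ independently with probabilities $p_1,\dots,p_n$. Let $R_i$ count the draws of $i$, and put $w_i=R_i/(Lp_i)$. The subsample estimator $\tilde c$ minimizes $\langle w\,e(c)^2\rangle+c^TPc$.

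The FLoS algorithm does this twice. A uniform draw of size $L$, fitted without penalty, gives the pilot $c^0$. A second draw of size $L$, with
$$
p_i=\frac{|e_i(c^0)|\,\|z_i\|}{n\,\kappa(c^0)},\qquad \kappa(c)=\langle |e(c)|\,\|z\|\rangle, \tag{1}
$$
gives $\breve c$ and $\breve\beta_{\rm FLoS}(t)=N(t)^T\breve c$. Any quantity that these rules leave undefined may be given an arbitrary value. The proofs show that this happens with probability tending to zero.

**Lemma 1.** *Let $S(c)=\langle (w-1)z\,e(c)\rangle$ and $\Delta=\langle (w-1)zz^T\rangle$. For any sampling probabilities and any vector $c$,*
$$
H(\tilde c-\hat c)=S(c)-\Delta(\tilde c-c). \tag{2}
$$

**Remark 2.** The usual choice is $c=\hat c$. We take $c=c^0$. Under (1) the residual cancels against the weight, and
$$
S(c^0)=\frac1L\sum_{l=1}^L\xi_l-\langle z\,e(c^0)\rangle,\qquad
\xi_l=\kappa(c^0)\operatorname{sign}\{e_{I_l}(c^0)\}\frac{z_{I_l}}{\|z_{I_l}\|}. \tag{3}
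$$
Given the data and the pilot, the $\xi_l$ are i.i.d. vectors of length $\kappa(c^0)$. Their mean is $\langle z\,e(c^0)\rangle$ and their second moment matrix is $\kappa(c^0)A(c^0)$, where
$$
A(c)=\big\langle |e(c)|\,zz^T/\|z\|\big\rangle .
$$

### 3.2. Asymptotic Results of $\breve\beta_{\rm FLoS}(t)$

Define
$$
V_p=\Big\langle \frac{e(\hat c)^2zz^T}{np}\Big\rangle,\qquad V_{\rm FLoS}=\kappa(\hat c)A(\hat c),\qquad
T=\frac{\sqrt L\,\{\breve\beta_{\rm FLoS}(t)-\hat\beta(t)\}}{\{N(t)^TH^{-1}V_{\rm FLoS}H^{-1}N(t)\}^{1/2}} .
$$
The next result is Theorem 5 of LYC, with the misprint $\|N_1\|_2$ in their formula for $V_{\rm FLoS}$ read as $\|N_i\|_2$.

**Theorem 1.** *Under Assumptions 1–6, for each $t\in[a,b]$, as $L,n\to\infty$,*
$$
\sup_x\big|\Pr(T\le x\mid\mathcal F_n)-\Phi(x)\big|\to0\quad\text{in probability}, \tag{4}
$$
*where $\Phi$ is the standard normal distribution function. Moreover, $V_{\rm FLoS}$ has the smallest trace among the matrices $V_p$.*

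The hypotheses of this theorem have a defect.

**Proposition 1.** *Assumptions 2, 4 and 5 cannot hold together.*

Every statement made under these three assumptions is therefore formally true, but this says nothing about the estimator. We do not prove Theorem 1 in that way. We deduce it from a stronger theorem whose hypotheses can be met. Put
$$
\Lambda=\frac{\langle\|z\|^4\rangle^{1/4}}{\sqrt\mu},\qquad \zeta=\frac{\Lambda^2}{\sqrt L}+\frac{\|P\|}{\mu}.
$$
The number $\Lambda\ge1$ measures the conditioning of the design, and $\zeta$ will bound the distance between the pilot and the full data fit.

**Theorem 2.** *Suppose that $\beta\in\mathcal L^2$, Assumption 2 holds, $L\le n$ and $\Pr(\mu>0)\to1$. Then (4) holds provided that*
$$
\Lambda^4\zeta\gamma=o_p(1), \tag{5}
$$
*where either*

*(i) $\gamma=\sqrt W$; or*

*(ii) the errors have a bounded density and $\gamma=\Lambda^2L^{1/6}$.*

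**Remark 3.** Assumptions 1–6 give $\Lambda=O_p(1)$, $\zeta=o_p(L^{-1/4})$ and $\sqrt W=o_p(L^{1/4})$, so Theorem 1 follows from case (i). A reader interested only in Theorem 1 may ignore every power of $\Lambda$ in the proof.

These three bounds are compatible. For instance, fix $K$, take $\beta=0$ and $\lambda=0$, and let the errors and the B-spline coefficients of $X$ be independent random signs. Then the $\|z_i\|$ are bounded above and below and the pilot residuals tend uniformly to $\pm1$, so $W=O_p(1)$.

**Remark 4.** A single small residual makes $W$ large. Case (ii) therefore imposes no lower bound on the probabilities, and it applies to (1) without a floor or a uniform mixture.

## 4. Extension to General Subsampling Probabilities

Theorem 3 of LYC concerns arbitrary probabilities. As printed, it holds by Proposition 1. Identity (2) with $c=\hat c$ gives a version that is not vacuous. Let
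$$
v_p^2=N(t)^TH^{-1}V_pH^{-1}N(t),\qquad \chi_i=\frac{N(t)^TH^{-1}z_i\,e_i(\hat c)}{np_iv_p},\qquad T_p=\frac{\sqrt L\,N(t)^T(\tilde c-\hat c)}{v_p}.
$$

**Theorem 3.** *Assume the first sentence of Theorem 2, and let $\lambda$ and the $p_i>0$ be functions of $\mathcal F_n$. Suppose that $\Lambda^4\zeta+\Lambda^6W/\sqrt L=o_p(1)$ and that, for every $\epsilon>0$,*
$$
\sum_ip_i\chi_i^2\,1\{|\chi_i|>\epsilon\sqrt L\}=o_p(1). \tag{6}
$$
*Then (4) holds with $T_p$ in place of $T$.*

**Remark 5.** The bounds in Remark 3 imply the rate condition of Theorem 3. They do not imply the Lindeberg condition (6), as Example 2 shows. The cancellation in (3) is what allows Theorem 2 to do without it.

## 5. Examples

**Example 1.** Let $X$ be Brownian motion on $[0,1]$, let the errors be Gaussian, and let $\beta$ be infinitely differentiable. Use cubic splines on equally spaced knots, with $q=2$, $K=\lceil n^{1/30}\rceil$, $L=\lceil n^{9/10}\rceil$ and any $\lambda$ satisfying Assumption 3. Then Assumptions 1, 2, 3 and 5 hold with $d=15$, and Theorem 2(ii) gives (4).

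**Example 2.** Fix $K$, and take $\beta=0$, $\lambda=0$ and $L=\lceil\sqrt n\rceil$. Let the B-spline coefficients of $X$ be independent random signs. Let the errors be symmetric, with $\Pr(|\varepsilon_1|>x)=x^{-5}$ for $x\ge1$. On $J=\{i:|y_i|>L^{1/8}\}$ put $p_i=n^{-1}L^{-2/5}$, and spread the remaining probability evenly over the other indices. Then $\Lambda=O_p(1)$, $W\le L^{2/5}$, and all hypotheses of Theorem 3 other than (6) hold. Nevertheless $T_p\to0$ in probability.

## 6. Conclusions and Discussion

Expansion at the pilot reduces the FLoS limit theorem to the normal approximation of a bounded i.i.d. sum. The argument proves Theorem 5 of LYC as stated, and it remains valid when their eigenvalue assumption is replaced by a condition that a functional predictor can satisfy.

We have not optimized the powers of $\Lambda$ in (5), and Example 1 needs $L$ to be a high power of $K$. The results concern approximation of the full data estimator in the linear model. We make no claim beyond Proposition 1 about the results of LYC that are centred at $\beta(t)$ or that concern generalized linear models.

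## Appendix

The symbols $O_p$ and $o_p$ refer to the joint law of the data and the subsamples. For random $B>0$, $Y=O_p(B)$ means that $\|Y\|/B$ is bounded in probability. By Markov's inequality, this holds whenever a conditional expectation of $\|Y\|$ is at most $B$.

### A.1. Proof of Lemma 1 and Two Standard Bounds

The normal equations are $H\hat c=\langle zy\rangle$ and $P\tilde c=\langle wz\,e(\tilde c)\rangle$. Hence
$$
H(\tilde c-\hat c)=P\tilde c-\langle z\,e(\tilde c)\rangle=S(\tilde c)=S(c)-\Delta(\tilde c-c).\qquad\square
$$

Next, let $Y_i$ be vectors that are known before a draw and vanish when $p_i=0$. Conditionally on the past, $\langle wY\rangle=L^{-1}\sum_lY_{I_l}/(np_{I_l})$ is an average of i.i.d. terms with mean $\langle Y\rangle$ (Hansen and Hurwitz, 1943). Bounding their variance by their second moment gives
$$
\langle(w-1)Y\rangle=O_p\Big(L^{-1/2}\big\langle\|Y\|^2/(np)\big\rangle^{1/2}\Big). \tag{7}
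$$
The same holds for multiples of $z_iz_i^T$, whose Frobenius and operator norms agree.

Finally, let $U_1,\dots,U_L$ be i.i.d. with variance $s^2>0$. The Berry–Esseen inequality (Feller, 1971, Section XVI.5) states that the distribution function of their standardized sum differs from $\Phi$ by at most $3E|U_1-EU_1|^3/(s^3\sqrt L)$. If $|U_1|\le B$, this is at most $6B/(s\sqrt L)$.

### A.2. Proof of Theorem 2(i)

Multiplying the basis by $\mu^{-1/2}$ changes none of $p_i$, $T$, $\Lambda$ and $\zeta$. We may therefore take $\mu=1$, so that
$$
H\succeq G\succeq I,\qquad \|G\|\le\langle\|z\|^2\rangle\le\Lambda^2,\qquad\|P\|\le\zeta .
$$
Since $\gamma\ge1$, condition (5) gives $\Lambda^4\zeta=o_p(1)$.

Put $u=G^{-1}N(t)/\|G^{-1}N(t)\|$ and $g=H^{-1}Gu=u-H^{-1}Pu$. Then $u$ depends only on the curves, $\|g-u\|\le\zeta$, and
$$
T=\frac{\sqrt L\,g^TH(\breve c-\hat c)}{\hat v},\qquad \hat v^2=\kappa(\hat c)\,g^TA(\hat c)g .
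$$

*Step 1: the pilot is close to the full data fit.* Let $f_i=\int x_i\beta$ and $c^*=G^{-1}\langle zf\rangle$. Then $e_i(c^*)=\varepsilon_i+r_i$, where $r_i$ depends only on the curves. Least squares is a projection, so $\|c^*\|^2\le\langle(z^Tc^*)^2\rangle\le\langle f^2\rangle=O_p(1)$. Also $\langle y^4\rangle=O_p(1)$ by Assumption 2. Therefore
$$
\langle z\,e(c^*)\rangle=\langle z\varepsilon\rangle=O_p(\Lambda/\sqrt n),\qquad
\langle\|z\|^2e(c^*)^2\rangle\le2\Lambda^2\langle y^4\rangle^{1/2}+2\Lambda^4\|c^*\|^2=O_p(\Lambda^4). \tag{8}
$$
With $w^0$ the pilot weights, the normal equations read
$$
\langle w^0zz^T\rangle(c^0-c^*)=\langle w^0z\,e(c^*)\rangle,\qquad H(\hat c-c^*)=\langle z\varepsilon\rangle-Pc^* .
$$
Apply (7) with $np_i=1$, and use (8). The first matrix is $G+o_p(1)$, and the first right side is $O_p(\Lambda^2/\sqrt L)$. Thus
$$
c^0-c^*=O_p(\Lambda^2/\sqrt L),\qquad\hat c-c^*=O_p(\zeta). \tag{9}
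$$

*Step 2: the variance does not degenerate.* Let $h_i=(u^Tz_i)^2/\|z_i\|\le\|z_i\|$ and $\tau=u^TA(c^*)u=\langle h\,|\varepsilon+r|\rangle$. By Hölder's inequality,
$$
1\le u^TGu=\langle h\|z\|\rangle\le\langle h^{2/3}\|z\|^{4/3}\rangle\le\langle h\rangle^{2/3}\Lambda^{4/3},
$$
so $\langle h\rangle\ge\Lambda^{-2}$. For every real $r$,
$$
E|\varepsilon_1+r|\ge\max(|r|,\,E|\varepsilon_1|-|r|)\ge\tfrac12E|\varepsilon_1|,\qquad \operatorname{Var}|\varepsilon_1+r|\le\sigma^2 .
$$
Given the curves, $\Lambda^2\tau$ therefore has mean at least $\frac12E|\varepsilon_1|>0$ and variance at most $\sigma^2\Lambda^6/n=o_p(1)$. By Chebyshev's inequality and (5),
$$
1/\tau=O_p(\Lambda^2),\qquad\text{and hence}\qquad\Lambda^2\zeta\gamma=o_p(\tau). \tag{10}
$$
By (8), $\tau\le\|A(c^*)\|\le\kappa(c^*)=O_p(\Lambda^2)$. Put $v=\{\kappa(c^*)\tau\}^{1/2}$, so that $v\ge\tau$.

*Step 3: the leading term is normal.* The maps $\kappa$ and $A$ are Lipschitz with constant $\langle\|z\|^2\rangle\le\Lambda^2$. By (9), $\kappa(c^0)$ and $\kappa(\hat c)$ equal $\kappa(c^*)+O_p(\Lambda^2\zeta)$. Likewise $u^TA(c^0)u$ and $g^TA(\hat c)g$ equal $\tau+O_p(\Lambda^2\zeta)$. The mean in (3) is
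$$
\langle z\,e(c^0)\rangle=\langle z\varepsilon\rangle-G(c^0-c^*)=O_p(\Lambda^2\zeta).
$$
All these errors are $o_p(\tau)$ by (10). Let $s^2$ be the variance of $u^T\xi_1$ given the data and the pilot. Then
$$
s^2=\kappa(c^0)\,u^TA(c^0)u-\langle u^Tz\,e(c^0)\rangle^2=v^2\{1+o_p(1)\},\qquad \hat v^2=v^2\{1+o_p(1)\}. \tag{11}
$$
Put $Z=\sqrt L\,u^TS(c^0)/s$, and let $d_n$ be the uniform distance between $\Phi$ and the distribution function of $Z$ given the data and the pilot. Since $\|\xi_l\|=\kappa(c^0)=O_p(\Lambda^2)$, the two bounds of A.1 give
$$
S(c^0)=O_p(\Lambda^2/\sqrt L),\qquad d_n\le\frac{6\kappa(c^0)}{s\sqrt L}=O_p(\Lambda^4/\sqrt L)=o_p(1).
$$

*Step 4: the remainder is negligible.* Applying (7) to $z_iz_i^T$ gives
$$
\Delta=O_p(\Lambda^2\gamma/\sqrt L). \tag{12}
$$
This is $o_p(1)$ by (5), so $H+\Delta$ is positive definite and $\breve c$ is unique with probability tending to one. By (2),
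$$
\|\breve c-c^0\|\le\|\hat c-c^0\|+\|S(c^0)\|+\|\Delta\|\,\|\breve c-c^0\|,
$$
so $\breve c-c^0=O_p(\zeta)$. Using (2) again,
$$
\sqrt L\,g^TH(\breve c-\hat c)=sZ+\sqrt L\,(g-u)^TS(c^0)-\sqrt L\,g^T\Delta(\breve c-c^0)=sZ+O_p(\Lambda^2\zeta\gamma).
$$
As $Z=O_p(1)$, (10) and (11) yield $T-Z=o_p(1)$. For every $\epsilon>0$, the left side of (4) is at most
$$
E(d_n\mid\mathcal F_n)+\Pr(|T-Z|>\epsilon\mid\mathcal F_n)+\epsilon .
$$
Since $d_n\le1$, the first two terms have expectations tending to zero. This proves (4). $\square$

### A.3. Proof of Theorem 1

We return to the unscaled basis. The B-splines $N_j$ are nonnegative and sum to one, and $\int N_j\le\delta=O(K^{-1})$. The Cauchy–Schwarz inequality gives
$$
\|z_i\|^2\le\sum_j\int N_j\int x_i^2N_j\le\delta\|x_i\|_2^2,\qquad
\|N^Tc\|_2^2\le\sum_jc_j^2\int N_j\le\delta\|c\|^2 . \tag{13}
$$
The first bound and Assumptions 2 and 4 give $\Lambda=O_p(1)$.

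A polynomial $\phi$ of bounded degree on an interval of length $\ell$ satisfies $\|\phi'\|_2\le C\ell^{-1}\|\phi\|_2$, by rescaling to the unit interval. With the second bound in (13), this gives $\|D_q\|=O(K^{2q-1})$. By Assumptions 3–6,
$$
\|P\|/\mu=O(\lambda K^{2q}/n)=o_p\big(\sqrt{K/n}\big)=o_p(K^{-1/2})=o_p(L^{-1/4}).
$$
Hence $\zeta=o_p(L^{-1/4})$, while $\sqrt W=o_p(L^{1/4})$ and $L=o(n)$. Theorem 2(i) gives (4).

The trace assertion is the Cauchy–Schwarz argument of Wang et al. (2018). Since $\langle np\rangle=1$,
$$
\operatorname{tr}V_p=\big\langle e(\hat c)^2\|z\|^2/(np)\big\rangle\,\langle np\rangle\ge\kappa(\hat c)^2=\operatorname{tr}V_{\rm FLoS},
$$
and $V_p=V_{\rm FLoS}$ when $p_i\propto|e_i(\hat c)|\,\|z_i\|$. $\square$

### A.4. Proof of Proposition 1

By (13), Assumptions 2 and 4 give $\Lambda=O_p(1)$. But $\Lambda^2\ge\operatorname{tr}G/\mu\ge K+p+1$, and Assumption 5 forces $K\to\infty$. $\square$

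### A.5. Proof of Theorem 2(ii)

The proof in A.2 used $\gamma$ only through $\gamma\ge1$, (5) and (12). It therefore suffices to prove (12), again with $\mu=1$.

Let $\eta=\Lambda^2L^{-1/3}=\gamma/\sqrt L$, and split the sum defining $\Delta$ according to whether $|e_i(c^0)|>\eta$. By (1) and (7), the large residuals contribute
$$
O_p\Big(\big\{\kappa(c^0)\langle\|z\|^3\rangle/(\eta L)\big\}^{1/2}\Big)=O_p(\Lambda^{3/2}L^{-1/3})=O_p(\Lambda^2\eta).
$$
Given the data and the pilot, $|w_i-1|$ has mean at most $2$. The norm of the remaining part thus has conditional mean at most
$$
2\big\langle\|z\|^2\,1\{|e(c^0)|\le\eta\}\big\rangle\le
2\big\langle\|z\|^2\,1\{|\varepsilon+r|\le2\eta\}\big\rangle+2\Lambda^4\|c^0-c^*\|^2/\eta^2 .
$$
The inequality holds because $|e_i(c^0)|\le\eta$ and $|\varepsilon_i+r_i|>2\eta$ together force $\|z_i\|\,\|c^0-c^*\|>\eta$. The first term on the right is $O_p(\Lambda^2\eta)$, by conditioning on the curves and using the bounded density. By (9), the second is $O_p\{\Lambda^8/(L\eta^2)\}=O_p(\Lambda^2\eta)$. This proves (12). $\square$

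### A.6. Proof of Theorem 3

Take $\mu=1$. The statements about $c^*$, $\hat c$ and $1/\tau$ in A.2 need only $\Lambda^4\zeta=o_p(1)$. Let $\nu^2=g^TV_pg$, so that $T_p=\sqrt L\,g^TH(\tilde c-\hat c)/\nu$. By the Cauchy–Schwarz inequality,
$$
\nu\ge\langle|e(\hat c)|\,|g^Tz|\rangle\ge g^TA(\hat c)g/\|g\|=\tau\{1+o_p(1)\},
$$
so $1/\nu=O_p(\Lambda^2)$.

By (7)–(9), both $S(\hat c)$ and $\Delta$ are $O_p(\Lambda^2\sqrt{W/L})=o_p(1)$. Identity (2) with $c=\hat c$ shows that $\tilde c-\hat c$ has the same order, and then that
$$
T_p=L^{-1/2}\sum_l(\chi_{I_l}-m)+O_p(\Lambda^6W/\sqrt L),\qquad m=\sum_ip_i\chi_i=\frac{g^TP\hat c}{\nu}=O_p(\Lambda^2\zeta)=o_p(1).
$$
Here $\sum_ip_i\chi_i^2=1$. Every subsequence has a further subsequence along which $m\to0$ and (6), for all rational $\epsilon$, hold almost surely. Along it, Lindeberg's central limit theorem applies conditionally on $\mathcal F_n$. The remainder is removed as at the end of A.2. $\square$

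### A.7. Verification of the Examples

*Example 1.* For a spline $\phi=N^Tc$, put $\Psi(t)=\int_t^1\phi$. For positive constants $C_1$ and $C_2$,
$$
c^T(EG)c=\operatorname{Var}\int X\phi=\|\Psi\|_2^2\ge C_1K^{-2}\|\phi\|_2^2\ge C_2K^{-3}\|c\|^2 .
$$
The first inequality is the polynomial inequality of A.3. The second is the stability of the B-spline basis, which bounds $\|N^Tc\|_2^2$ below by a positive constant times $\|c\|^2/K$ (DeVore and Lorentz, 1993, Chapter 5).

By (13), $G-EG=O_p(K^{-1}n^{-1/2})=o_p(K^{-3})$. Hence $1/\mu=O_p(K^3)$, $\Lambda=O_p(K)$ and $\|P\|/\mu=o_p(K^{5/2}/\sqrt n)$. Since $KL=o(n)$, we get $\zeta=O_p(K^2/\sqrt L)$. Therefore $\Lambda^4\zeta\gamma=O_p(K^8L^{-1/3})=O_p(n^{-1/30})$, which is (5). $\square$

*Example 2.* The $z_i$ are bounded and $EG$ is positive definite, so $\Lambda=O_p(1)$. Outside $J$ we have $np_i\ge1$, so $W\le L^{2/5}$. We use the notation of A.6, where now $g=u$.

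The expected number of draws from $J$ is $L^{1-2/5-5/8}=L^{-1/40}\to0$. Given that $J$ is missed, the draws are uniform on its complement, where the errors are centred by symmetry. The pilot argument of Step 1 then gives $\tilde c=O_p(L^{-1/2})$. Also $\hat c=O_p(n^{-1/2})$, so $T_p=O_p(1/\nu)$.

With probability tending to one, $|e_i(\hat c)|\ge L^{1/8}/2$ for all $i\in J$. Given the curves, $\langle(u^Tz)^2\,1_J\rangle$ has mean at least $L^{-5/8}$ and variance at most $\Lambda^4L^{-5/8}/n=o_p(L^{-5/4})$. Consequently, with probability tending to one,
$$
\nu^2\ge\tfrac18L^{2/5+1/4-5/8}=\tfrac18L^{1/40}.
$$
Thus $T_p=o_p(1)$. $\square$
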